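# Exponential error rates for classifying locally stationary wavelet processes by spectral shape, with i.i.d. finite-variance innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time series of length $T$ is to be assigned to one of two groups. Each group is a locally stationary wavelet (LSW) process, built from Daubechies wavelets, with a known piecewise constant spectrum dominated by that of white noise. For Gaussian innovations, Fryzlewicz and Ombao (2009) bounded the misclassification probability by a negative power of $T$. We obtain exponential bounds, assuming only that the innovations are i.i.d. with mean zero and variance one.

If the spectra differ in shape by an amount $\delta$ along a fixed direction, and have comparable levels, a rule that does not use the innovation law errs with probability at most $36\exp(-cT\delta^2)$. Here $c>0$ depends on the law. For small $\delta$ and equal levels, this order is optimal even for Gaussian data. For proportional non-degenerate spectra, no rule is exponentially consistent under every such law. Under a bound on a moment of order $q>2$, we find the minimax exponent for nearby non-degenerate spectra, up to constants and at most one logarithm. The rule takes $O(T\log T)$ operations when finitely many scales are active. In general it includes a search that may take exponential time.

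**Keywords:** discrimination, locally stationary wavelet processes, heavy tails, empirical characteristic function, median of means, error exponents.

## 1 Introduction

Seismic traces, EEG recordings and acoustic signals are often classified by the way their variance is spread over time and scale. Such signals are non-stationary, and they also tend to contain isolated very large values. The usual discriminants are built from squared coefficients, so one large value can decide the outcome.

Our starting point is Theorem 3.1 of Fryzlewicz and Ombao (2009), which is set in the LSW model of Nason, von Sachs and Kroisandt (2000). It concerns two known spectra and a quadratic distance rule. It assumes Gaussian innovations, short memory, and jumps in the spectrum that decay across scales at a geometric rate $a>2$. It bounds the error probability by
$$O\big(T^{-1}\log^3T+T^{1/(2\log_2a-1)-1}\log^2T\big).$$

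Our contributions are as follows. For non-proportional spectra we replace this bound by $36e^{-cT}$. We drop the short-memory and jump-decay conditions, and we allow any unknown i.i.d. innovation law with mean zero and variance one. We also determine the order of the exponent as the spectra approach each other. Among non-degenerate spectra, the proportional pairs are exactly those for which such a result is impossible. For these pairs, a bound on any moment of order $q>2$ restores an exponential rate. Thus every pair covered by the earlier theorem receives an exponential bound. We use a new rule, and we show that no quadratic rule could serve.

Statistical work on classifying non-stationary series includes Huang, Ombao and Stoffer (2004) and Sakiyama and Taniguchi (2004). Krzemieniewska, Eckley and Fearnhead (2014) modify the LSW classifier to account for the variability of the spectral estimates. Qian, Ding and Li (2025) prove consistency of a classifier based on autoregressive approximations, and Ding, Qian and Wang (2026) develop a multivariate version of that method. These last two papers allow nonlinear processes and learn from training data, which we do not, but their guarantees are of consistency type. Exact error exponents are known for Gaussian locally stationary processes [Tecuapetla-Gómez and Nussbaum (2012), Hirukawa (2012)]. We know of no earlier exponential bound for this classification problem under a second moment alone.

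Several of our tools come from elsewhere. Identity (2.4) is a distributional analogue of the cross-relation in blind channel identification [Xu et al. (1995)], and belongs to the theory of identically distributed linear forms [Kagan, Linnik and Rao (1973)]. Jacod and Todorov (2014) use empirical characteristic functions to estimate volatility in the presence of jumps. Medians of block means go back to Nemirovsky and Yudin (1983). Their rates under low moments, with lower bounds based on rare large values, appear in Bubeck, Cesa-Bianchi and Lugosi (2013) and Devroye et al. (2016). Our impossibility result is in the spirit of Bahadur and Savage (1956), and our stopping rule resembles that of Lepski (1990).

That shape is easier to learn than level also has a precedent. Anderson and Walker (1964) showed that the sample autocorrelations of a stationary linear process are $\sqrt T$-consistent without a fourth moment, because the sample variance of the innovations cancels from the ratio. This cancellation is not available in the LSW model, where different scales and time intervals have different innovations.

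Section 2 describes the model and our estimator. Section 3 gives the classification method and the main results. Section 4 applies them to fixed spectra and compares them with quadratic rules, and Section 5 lists open problems. Proofs are in the Appendix.

## 2 The LSW model

### 2.1 Definition

We number the scales $j=1,2,\dots$ from fine to coarse. Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean zero and variance one.

**Definition 2.1.** *An LSW process with innovation law $\mu\in\mathcal P$ is*
$$X_t=\sum_{j\ge1}\sum_{l\in\mathbb Z}W_j(l/T)\,\psi_{j,t-l}\,\xi_{j,l},\qquad t=0,\dots,T-1, \tag{2.1}$$
*where the $\xi_{j,l}$ are i.i.d. with law $\mu$. The $\psi_j$ are the unit-norm non-decimated wavelets of a Daubechies filter of length $L$, Haar included. They are supported in $[0,L2^j)$, with $\psi_{j,0}\ne0$. We set $W_j(z)=W_j(0)$ for $z<0$. The spectrum of the process is $(W_j^2)_{j\ge1}$.*

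Throughout, both groups satisfy the following assumptions.

**Assumption 2.1.** *The interval $[0,1)$ is a finite union of disjoint half-open intervals, called pieces, on each of which every $W_j$ is constant.*

**Assumption 2.2.** *$\sup_{j,z}2^jW_j^2(z)<\infty$.*

For symmetric $\mu$ the signs of the $W_j$ are immaterial. For Gaussian processes these are therefore the two numbered assumptions of Fryzlewicz and Ombao.

To separate differences in shape from differences in level, we write the spectra of the groups $\Pi_1,\Pi_2$ as
$$S^{(1)}=(1+\varepsilon)(S+\delta H),\qquad S^{(2)}=(1-\varepsilon)(S-\delta H),\qquad \delta,\varepsilon\in[0,1]. \tag{2.2}$$
Here $S=(S_j(z))$ and $H=(H_j(z))$ are linearly independent, are constant on the pieces, and satisfy $|H_j|\le S_j\le2^{-j}/4$. Hence $S_j^{(g)}\le2^{-j}$.

Every pair of distinct spectra has this form, after rescaling the data and possibly exchanging the labels. Take $S$ to be their average. If they are not proportional, take $H=(S^{(1)}-S^{(2)})/2$, $\delta=1$ and $\varepsilon=0$. If they are proportional, take $\delta=0$ and $H=S\,\mathbb I(z<z_0)$, where $z_0$ splits a piece on which $S\neq0$.

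We call scale $j$ *active* if $S_j\not\equiv0$. We call a spectrum *non-degenerate* if its sum over scales is positive on every piece.

### 2.2 An identity that is free of the innovation law

Put $\Psi_{ij}(l)=\sum_t\psi_{i,t}\psi_{j,t+l}$ and $A_{ij}=\sum_l\Psi_{ij}(l)^2$. A *cell* is a pair $\nu=(i,Z)$ consisting of a scale and a piece. The wavelet coefficients at scale $i$ are
$$d_k=\sum_tX_t\psi_{i,t-k}=\sum_{j,l}W_j(l/T)\Psi_{ij}(k-l)\xi_{j,l}.$$
Well inside $Z$, they are close in law to $\sum_{j,l}W_j(Z)\Psi_{ij}(l)\xi_{j,l}$. Let $\varphi_\nu$ be the characteristic function of this sum. Under $\Pi_g$ its variance is $\beta_\nu(S^{(g)})$, where $\beta_\nu(R)=\sum_jA_{ij}R_j(Z)$.

By Lemma A.1, we can fix two cells, labelled 1 and 2, such that
$$\Delta:=|\beta_1(H)\beta_2(S)-\beta_1(S)\beta_2(H)|>0 .$$
From now on, $c,C,c_0,\dots$ are positive constants depending only on the wavelet, $S$, $H$ and these cells, unless we say otherwise. They do not depend on $T,\mu,\delta$ or $\varepsilon$.

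Let $R^{(1)}=S+\delta H$ and $R^{(2)}=S-\delta H$. For $\nu=(i,Z)$ and $\alpha=(j,l)$, put
$$w^{(g)}_{\nu,\alpha}=R_j^{(g)}(Z)^{1/2}\,|\Psi_{ij}(l)|.$$
By Lemma A.1, $\sum_\alpha w^{(g)}_{\nu,\alpha}\le V_0$ for a constant $V_0$. We evaluate the characteristic function of each cell at the weights of the *other* cell:
$$\theta_{1,g}(u)=\prod_\alpha\big|\varphi_1(uw^{(g)}_{2,\alpha})\big|,\qquad \theta_{2,g}(u)=\prod_\alpha\big|\varphi_2(uw^{(g)}_{1,\alpha})\big|. \tag{2.3}$$

Suppose that the series comes from $\Pi_g$, so that its spectrum is $\sigma^2R^{(g)}$ with $\sigma^2=1\pm\varepsilon$. Let $\varphi_\mu$ be the characteristic function of $\mu$. Since $|\varphi_\mu|$ is even,
$$\theta_{1,g}(u)=\prod_{\alpha,\alpha'}\big|\varphi_\mu\big(u\sigma w^{(g)}_{1,\alpha}w^{(g)}_{2,\alpha'}\big)\big|=\theta_{2,g}(u). \tag{2.4}$$
This holds exactly, for every $u$ and every $\mu$. We shall see that it fails for the other group when $u$ is small.

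### 2.3 Empirical characteristic products

Let $\nu=(i,Z)$ be one of the two cells, and let $v_\alpha\ge0$ be weights with $V=\sum_\alpha v_\alpha<\infty$. We estimate $\theta=\prod_\alpha|\varphi_\nu(v_\alpha)|$, using an integer parameter $1\le m\le c_0T$.

Let $n$ be the number of integers $k$ with $k/T\in Z$, and put $b=\lfloor n/(4m+3)\rfloor$. Cut the first $(4m+3)b$ of these integers into consecutive runs of length $b$. The $2m+1$ even-numbered runs are the *blocks*. Let $J$ be the largest integer with $2L2^J\le b$. We take $c_0$ small enough that $J\ge i$ and $b\ge cT/m$. For a block $B$ and a real sequence $x$, put
$$\Theta_B(x)=\prod_\alpha\Big|\frac1b\sum_{k\in B}e^{\mathrm iv_\alpha x_k}\Big| .$$

One very large innovation at a coarse scale can affect all the blocks at once, so we allow a few such terms to be subtracted. Put
$$g_j=2^{-j/2}\Psi_{ij},\qquad \tau_j=2^{3j/4},\qquad \Xi=\sum_{j>J}(T+L2^j)\tau_j^{-3/2}.$$
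For an integer array $N=(N_{j,l}: j>J,\ -L2^j<l<T)$, define
$$\mathrm{cost}(N)=\sum_{N_{j,l}\ne0}\log(\tau_j|N_{j,l}|),\qquad y_k(N)=\sum_{j,l}\tau_jN_{j,l}\,g_j(k-l).$$
Let $\mathcal Y$ be the finite set $\{y(N):\mathrm{cost}(N)\le2(\Xi+m)\}$. Our estimator is
$$\hat\theta=\max_{y\in\mathcal Y}\ \operatorname*{median}_B\ \Theta_B(d-y). \tag{2.5}$$
We take a maximum because a wrong choice of $y$ can only reduce the modulus of the expected block averages. Lemma A.2 shows that, in either group and for all $\mu\in\mathcal P$,
$$P\big(|\hat\theta-\theta|>C_*V\sqrt{m/T}\big)\le3e^{-m}. \tag{2.6}$$

## 3 Classification method

Fix $c_1\in(0,c_0]$ with $C_*V_0\sqrt{c_1}\le\Delta/40$. The algorithm starts at $u=1$.

1. Put $m=\lfloor c_1u^2\delta^2T\rfloor$. If $m=0$, stop and choose $\Pi_1$.
2. Estimate the four products in (2.3) by (2.5), and compute $D_g=|\hat\theta_{1,g}(u)-\hat\theta_{2,g}(u)|$ for $g=1,2$.
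3. If $\max(D_1,D_2)>u^2\delta\Delta/16$, stop and choose a group with the smaller $D_g$. Otherwise halve $u$ and return to step 1.

### 3.1 Remarks on the methodology and implementation

*Choice of $u$.* How small $u$ must be depends on $\mu$. Because (2.4) is exact, larger values of $u$ carry no bias against the true group. They can therefore be tried first, and the algorithm needs no information about $\mu$.

*Computation.* The set $\mathcal Y$ may be replaced by $\{0\}$ if finitely many scales are active, if the wavelet is Haar, or if the innovations are Gaussian (Lemma A.2). In the first case the products have a bounded number of factors, and the algorithm takes $O(T\log T)$ operations.

*More than two groups.* Run the algorithm on each pair, and choose a group that wins all its comparisons if there is one. The error is at most the sum of the pairwise errors involving the true group.

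### 3.2 Main result

For a given rule, let $e_T(\mu)$ be the larger of its two misclassification probabilities when the innovation law is $\mu$. Define
$$x_\mu=\min\big\{x\ge1:\ E\,\xi^2\,\mathbb I(|\xi|>x)\le\Delta/3\big\},\qquad \xi\sim\mu .$$
This is finite for every $\mu\in\mathcal P$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold, with spectra (2.2).*

*(i) If $\delta>0$ and $\varepsilon\le1/2$, then for all $T$ and all $\mu\in\mathcal P$ the algorithm above satisfies*
$$e_T(\mu)\le36\exp\big(-cT\delta^2/x_\mu^2\big).$$

*(ii) If $\varepsilon=0$ and $\delta\le1/2$, then every rule, even one that knows $\mu$, satisfies*
$$e_T(\mu)\ge\tfrac14\exp\big(-CT\delta^2/x_\mu^2\big)$$
*for $\mu=N(0,1)$. If finitely many scales are active, the same bound holds on a family of laws on which $x_\mu$ is unbounded.*

*(iii) Let $\delta=0$ and $0<\varepsilon<1$, and let $S$ be non-degenerate. There is a law $\mu_0\in\mathcal P$ such that every sequence of rules with $e_T(\mu)\to0$ for all $\mu\in\mathcal P$ has $T^{-1}\log e_T(\mu_0)\to0$.*

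### 3.3 A variation for differences in level

By part (iii), an exponential rate for a pure difference in level requires some knowledge of the tails. Fix $q>2$ and $M\ge1+\sqrt q$, and put
$$\mathcal P_q=\{\mu\in\mathcal P:E|\xi|^q\le M^q\},\qquad r=\max\{2,\ q/(q-2)\}.$$
With the blocks and the set $\mathcal Y$ of Section 2.3, estimate the variance in a cell by
$$\hat\beta=\min_{y\in\mathcal Y}\ \operatorname*{median}_B\ \frac1b\sum_{k\in B}(d_k-y_k)^2 .$$
The *level rule* uses whichever of the two cells has the larger gap $|\beta_\nu(S^{(1)})-\beta_\nu(S^{(2)})|$. It takes $m=\lfloor c_2\varepsilon^rT\rfloor$, for a small constant $c_2$, and chooses the group whose $\beta_\nu(S^{(g)})$ is nearer to $\hat\beta$. If $m=0$ it chooses $\Pi_1$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $e_T^*$ be the infimum over all rules of $\sup_{\mu\in\mathcal P_q}e_T(\mu)$. With constants that may also depend on $q$ and $M$,*
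$$e_T^*\le36\exp\{-cT(\delta^2+\varepsilon^r)\}$$
*for all $T$ and all $\delta,\varepsilon\in[0,1]$. If $S$ is non-degenerate, $\delta\le1/2$ and $0<\varepsilon\le1/2$, then for all $T$ beyond a threshold depending on $\varepsilon$,*
$$e_T^*\ge\tfrac14\exp\big[-CT\{\delta^2+\varepsilon^r\log(1/\varepsilon)\}\big].$$
*The logarithm can be deleted if $q\ge4$ or if finitely many scales are active.*

For $2<q<4$, heavy tails thus change the power of $\varepsilon$ in the optimal exponent, but leave the power of $\delta$ at its Gaussian value.

## 4 Applications of the method

### 4.1 Two fixed spectra

The representations given after (2.2) turn Theorems 3.1 and 3.2 into the following statement.

**Corollary 4.1.** *Fix two distinct spectra, under Assumptions 2.1 and 2.2.*

*(a) If they are not proportional, one rule satisfies $e_T(\mu)\le36e^{-c_\mu T}$, with $c_\mu>0$, for every $\mu\in\mathcal P$.*

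*(b) If they are proportional and both non-degenerate, no sequence of rules has exponentially small error for every $\mu\in\mathcal P$.*

*(c) In all cases, for each $q>2$ and $M$ there are a rule and a $c>0$ with $e_T(\mu)\le36e^{-cT}$ throughout $\mathcal P_q$. This class contains the Gaussian law.*

Fryzlewicz and Ombao recommend a normalisation under which $\int_0^1\sum_jS_j^{(g)}(z)\,dz$ is the same in both groups. Distinct spectra are then never proportional, so (a) always applies.

### 4.2 Comparison with quadratic rules

Call a rule *quadratic* if it decides according to whether $X^\top QX>t$, where $Q$ and $t$ are non-random. With known spectra, the Fryzlewicz–Ombao rule is quadratic, because the squared empirical spectrum cancels from the difference of its two distances. The Gaussian likelihood ratio rule is also quadratic.

**Proposition 4.2.** *Suppose that finitely many scales are active, that $\delta,\varepsilon<1$, and that $\mu$ has a density bounded below by a positive multiple of $(1+|x|)^{-\gamma}$. Then there is a $c'>0$, not depending on $T$, such that every quadratic rule has $e_T(\mu)\ge c'T^{-2\gamma}$.*

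This applies, for example, to standardised Student innovations with any finite number of degrees of freedom above two.

## 5 Discussion

For known non-proportional LSW spectra and i.i.d. innovations, a finite variance is enough for exponentially small classification error. Several questions remain.

1. Our constants are not optimised, and they depend on $S$ and $H$. The rule uses only two cells, and we have not studied its finite-sample performance numerically.
2. With infinitely many active scales and a wavelet other than Haar, we do not know whether Theorem 3.1(i) can be achieved in polynomial time.
3. We do not know whether the logarithm in Theorem 3.2 is needed when $q<4$ and infinitely many scales are active.
4. As in the theorem of Fryzlewicz and Ombao, the spectra are known. Identity (2.4) could also serve as an estimating equation for learning their shapes from training data.

## Appendix. Proofs

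### A.1 Wavelet bounds

Let $\lambda$ be the squared gain of the low-pass filter, normalised so that $\lambda(0)=1$ and $\lambda(\omega)+\lambda(\omega+\pi)=1$. Put $\Lambda_j(\omega)=\prod_{k=0}^{j-1}\lambda(2^k\omega)$, with $\Lambda_0=1$. By the construction of the discrete wavelets,
$$2^{-j}|\hat\psi_j|^2=\Lambda_{j-1}-\Lambda_j .$$

We use one published fact about Daubechies wavelets. The Fourier transform of the scaling function $\phi$ is bounded away from zero on $[-\pi,\pi]$ and satisfies $|\hat\phi(\omega)|\le C/(1+|\omega|)$. This is explicit for Haar, and the decay is faster for the other filters [Daubechies (1992), Section 7.1]. Since $\Lambda_j(\omega)=|\hat\phi(2^j\omega)/\hat\phi(\omega)|^2$, we obtain
$$\omega^2\Lambda_j(\omega)\le C4^{-j},\qquad|\omega|\le\pi. \tag{A.1}$$

**Lemma A.1.** *(a) For fixed $i$, the sequences $g_j=2^{-j/2}\Psi_{ij}$ satisfy*
$$\|g_j\|_2\le\sup_\omega|\hat g_j(\omega)|\le C2^{-j},\qquad\|g_j\|_1\le C2^{-j/2}.$$
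*(b) Every cell has $|\beta_\nu(H)|\le\beta_\nu(S)\le1/4$. There are two cells with $0<\Delta\le1/8$.*

*Proof.* (a) We have $|\hat g_j|^2\le|\hat\psi_i|^2\Lambda_{j-1}$ and $|\hat\psi_i(\omega)|\le C|\omega|$. So (A.1) and Parseval's identity give the first claim. The second follows by the Cauchy–Schwarz inequality, since $g_j$ is supported in $(-L2^i,L2^j)$.

(b) Write $\langle F\rangle$ for the average of $F$ over a period. Then $A_{ij}=\langle|\hat\psi_i|^2|\hat\psi_j|^2\rangle$, so $\sum_j2^{-j}A_{ij}\le1$. This gives the upper bounds.

It remains to show that $R\mapsto(\beta_\nu(R))_\nu$ is injective on arrays with $2^jR_j$ bounded. The images of $S$ and $H$ are then linearly independent, so some $2\times2$ minor is non-zero. Injectivity is a form of the uniqueness theorem of Nason, von Sachs and Kroisandt (2000), and we include a proof.

Fix a piece, and suppose that $\sum_jA_{ij}R_j=0$ there for all $i$. Put $a_j=2^jR_j$. The bounded function $F=\sum_ja_j(\Lambda_{j-1}-\Lambda_j)$ is orthogonal to every $|\hat\psi_i|^2$, and hence to itself. Therefore, almost everywhere,
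$$0=F(\omega)=a_1\{1-\lambda(\omega)\}+\lambda(\omega)F_1(2\omega),\qquad F_1=\sum_ja_{j+1}(\Lambda_{j-1}-\Lambda_j).$$
Adding the equations at $\omega$ and $\omega+\pi$ gives $F_1=-a_1$. Then $a_1(1-2\lambda)=0$, so $a_1=0$ and $F_1=0$. By induction, all the $a_j$ vanish. $\square$

### A.2 Accuracy of the estimators

**Lemma A.2.** *Let $1\le m\le c_0T$, and let the series come from $\Pi_g$.*

*(a) Inequality (2.6) holds for every $\mu\in\mathcal P$.*

*(b) For $\mu\in\mathcal P_q$ and $\beta=\beta_\nu(S^{(g)})$, we have $P\{|\hat\beta-\beta|>C(m/T)^{1/r}\}\le3e^{-m}$, where $C$ may depend on $q$ and $M$.*

*(c) After a possible change of constants, both statements hold with $\mathcal Y=\{0\}$ if finitely many scales are active, if the wavelet is Haar, or if $\mu=N(0,1)$.*

*Proof.* The variables $\eta_{j,l}=2^{j/2}W_j(l/T)\xi_{j,l}$ are independent and centred, with $|\eta_{j,l}|\le|\xi_{j,l}|$. We have $d_k=\sum_{j,l}g_j(k-l)\eta_{j,l}$, and for $k$ in a block only indices $-L2^j<l<T$ contribute.

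For $j>J$, let $N^*_{j,l}$ be $\eta_{j,l}/\tau_j$ rounded towards zero, and put $\eta'_{j,l}=\eta_{j,l}-\tau_jN^*_{j,l}$. Then
$$|\eta'_{j,l}|\le\min(\tau_j,|\eta_{j,l}|),\qquad|E\eta'_{j,l}|\le E|\eta_{j,l}|\,\mathbb I(|\eta_{j,l}|\ge\tau_j)\le1/\tau_j .$$
Decompose
$$d=f+y^*+\rho .$$
Here $f$ is the contribution of the scales $j\le J$, $y^*=y(N^*)$, and $\rho$ is the contribution of the $\eta'_{j,l}$. We write $\|\cdot\|_B$ for the Euclidean norm on a block $B$, and $\|\cdot\|$ for the norm on the union of the blocks.

*Step 1: large coarse-scale terms.* Since $\tau_j^{-3/2}=2^{-9j/8}$ and $2^J\ge cT/m$, we have $\Xi\le C(T2^{-J}+1)\le Cm$. By independence,
$$Ee^{\mathrm{cost}(N^*)/2}\le\prod_{j,l}\big\{1+E|\eta_{j,l}|^{1/2}\mathbb I(|\eta_{j,l}|\ge\tau_j)\big\}\le\prod_{j,l}(1+\tau_j^{-3/2})\le e^\Xi .$$
Hence $N^*$ has finite support almost surely, and $P(y^*\notin\mathcal Y)\le e^{-m}$. Also
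$$\sum_Ne^{-3\,\mathrm{cost}(N)/2}=\prod_{j,l}\Big(1+2\tau_j^{-3/2}\sum_{k\ge1}k^{-3/2}\Big)\le e^{6\Xi}.$$
It follows that $|\mathcal Y|\le e^{9\Xi+3m}\le e^{Cm}$.

*Step 2: the remaining coarse-scale terms.* By Lemma A.1,
$$E\rho_k^2\le\sum_{j>J}\|g_j\|_2^2+\Big(\sum_{j>J}\|g_j\|_1/\tau_j\Big)^2\le C/b^2,$$
so $E\|\rho\|\le C\sqrt m$. As a function of the independent variables $\eta'_{j,l}/\tau_j\in[-1,1]$, the norm $\|\rho\|$ is convex. Its Lipschitz constant is at most $(\sum_j\tau_j^2\sup|\hat g_j|^2)^{1/2}\le C$.

A convex $K$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8K^2)}$ [Boucheron, Lugosi and Massart (2013), Theorem 6.10]. We apply this to finitely many scales and pass to the $L^2$ limit, which gives $P(\|\rho\|^2>Cm)\le e^{-m}$. Outside this event, fewer than $m/3$ blocks have $\|\rho\|_B^2>3C$.

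*Step 3: fine scales.* The variable $f_k$ involves only indices $l$ with $|l-k|<b/2$. So the restrictions of $f$ to different blocks are independent, and all the indices involved lie in the piece $Z$. The $f_k$ therefore have a common characteristic function $\varphi^f$, and
$$|\varphi^f(v)-\varphi_\nu(v)|\le|v|\Big(\sum_{j>J}\|g_j\|_2^2\Big)^{1/2}\le C|v|/b .$$

Fix a non-random sequence $y$. The average $b^{-1}\sum_{k\in B}e^{\mathrm iv(f_k+y_k)}$ has mean $\varphi^f(v)\,b^{-1}\sum_{k\in B}e^{\mathrm ivy_k}$. By the Efron–Stein inequality, its variance is at most
$$\frac{v^2}{b^2}\sum_{j,l}\Big(\sum_{k\in B}|g_j(k-l)|\Big)^2\le\frac{v^2}b\sum_j\|g_j\|_1^2\le\frac{Cv^2}b .$$
For numbers in $[0,1]$ we have $|\prod a_\alpha-\prod a'_\alpha|\le\sum|a_\alpha-a'_\alpha|$. This yields
$$E\,|\Theta_B(f+y)-\theta\,\Theta_B(y)|\le CVb^{-1/2}, \tag{A.2}$$
and also, for all sequences $x,x'$,
$$|\Theta_B(x)-\Theta_B(x')|\le Vb^{-1/2}\|x-x'\|_B. \tag{A.3}$$

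Call $B$ *bad for $y$* if the absolute difference in (A.2) exceeds $CVb^{-1/2}/p$. For fixed $y$, these events are independent across blocks, and each has probability at most $p$. So the probability that some $y\in\mathcal Y-\mathcal Y$ has at least $m/3$ bad blocks is at most
$$|\mathcal Y|^2\,2^{2m+1}p^{m/3}.$$
This is at most $e^{-m}$ when $p$ is a small enough constant.

*Step 4: proof of (a).* Exclude the three exceptional events. Take any $y\in\mathcal Y$, and write $d-y=f+(y^*-y)+\rho$. By Steps 2 and 3 and (A.3), at least $m+1$ of the $2m+1$ blocks satisfy
$$|\Theta_B(d-y)-\theta\,\Theta_B(y^*-y)|\le CVb^{-1/2}.$$
Since $\Theta_B\le1$, every median in (2.5) is at most $\theta+CVb^{-1/2}$. Since $\Theta_B(0)=1$, the median at $y=y^*$ is at least $\theta-CVb^{-1/2}$. As $b\ge cT/m$, this proves (a).

*Step 5: proof of (b).* Write $b^{-1}\|f\|_B^2=\eta^\top G\eta$. The matrix $G$ is positive semidefinite. By Lemma A.1, it has trace at most $C$ and operator norm at most $C/b$. The off-diagonal part of the form is centred, with variance at most $2\operatorname{tr}G^2\le C/b$.

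For the diagonal part, put $s=\min(q,4)/2\in(1,2]$. Independent centred variables satisfy $E|\sum Y_\alpha|^s\le2\sum E|Y_\alpha|^s$ [von Bahr and Esseen (1965)]. Hence
$$E\Big|\sum_\alpha G_{\alpha\alpha}(\eta_\alpha^2-E\eta_\alpha^2)\Big|^s\le C\sum_\alpha G_{\alpha\alpha}^s\le Cb^{1-s}.$$
We also have $|Ef_k^2-\beta|\le C/b^2$ and $1-1/s=1/r\le1/2$. Therefore $E|b^{-1}\|f\|_B^2-\beta|\le Cb^{-1/r}$.

For non-random $y$, let $e$ be the unit vector along the restriction of $y$ to $B$, or zero if that restriction vanishes. Then
$$\|f+y\|_B^2\ge\|f\|_B^2-(e^\top f)^2,\qquad E(e^\top f)^2\le\sum_j\sup|\hat g_j|^2\le C .$$
Repeat the counting argument of Step 3 with the variable $|b^{-1}\|f\|_B^2-\beta|+b^{-1}(e^\top f)^2$, whose mean is at most $Cb^{-1/r}$. With probability at least $1-3e^{-m}$, every $y\in\mathcal Y$ then has $m+1$ blocks on which
$$\|\rho\|_B\le C,\qquad b^{-1}\|f+y^*-y\|_B^2\ge\beta-Cb^{-1/r}.$$
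For $y=y^*$, these blocks also satisfy $b^{-1}\|f\|_B^2\le\beta+Cb^{-1/r}$. Since $\beta\le1$ and $r\ge2$, the triangle inequality gives the same bounds for $b^{-1}\|d-y\|_B^2$, with a larger constant. This proves (b).

*Step 6: proof of (c).* If finitely many scales are active, decrease $c_0$ until $J$ exceeds all of them. Then $y^*=\rho=0$.

If $\mu$ is Gaussian, take $y^*=0$ and let $\rho$ be the whole coarse-scale part. Step 2 then holds by Gaussian concentration for Lipschitz functions.

For Haar wavelets and $j>i$, the sequence $g_j$ is supported on three intervals of length less than $2^i$. So each non-zero $N^*_{j,l}$ affects at most three blocks. By Step 1, with probability at least $1-e^{-m}$ there are at most $2(\Xi+m)/\log\tau_J\le Cm/J$ such entries. For small $c_0$, the sequence $y^*$ therefore vanishes on all but at most $m/3$ blocks. We discard these blocks too, and at least $m+1$ remain on which Step 3 applies with $y=0$. $\square$

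### A.3 Proof of Theorem 3.1(i)

Put $\kappa=\Delta/3\le1/24$ and $t_0=\kappa/x_\mu^2$, and let $\ell(t)=-\log|\varphi_\mu(\sqrt t)|$. We first show that
$$|\ell'(t)-\tfrac12|\le5\kappa,\qquad0<t\le t_0. \tag{A.4}$$

Let $Y=\xi-\xi'$, where $\xi,\xi'$ are independent with law $\mu$. Then $EY^2=2$ and $|\varphi_\mu(v)|^2=E\cos vY$, which lies in $[1-\kappa,1]$ when $v^2\le t_0$. Writing $\operatorname{sinc}x=(\sin x)/x$, we have
$$\ell'(v^2)=\frac{E\{Y^2\operatorname{sinc}(vY)\}}{4E\cos vY}.$$
Since $|Y|\le2\max(|\xi|,|\xi'|)$, we have $EY^2\mathbb I(|Y|>2x_\mu)\le8\kappa$. Also $0\le1-\operatorname{sinc}x\le\min(2,x^2/6)$. The numerator therefore lies between $2-16\kappa-\tfrac43\kappa$ and $2$, and (A.4) follows.

Let $g$ be the true group and $g'$ the other one. We next show that
$$|\theta_{1,g'}(u)-\theta_{2,g'}(u)|\ge u^2\delta\Delta/8\qquad\text{if }u^2\le t_0. \tag{A.5}$$

For cell 1, written $(i,Z)$, put $a_\alpha=S_j(Z)\Psi_{ij}(l)^2$ and $h_\alpha=H_j(Z)\Psi_{ij}(l)^2$. Define $a'_{\alpha'}$ and $h'_{\alpha'}$ in the same way for cell 2. The true spectrum is $\sigma^2(S+sH)$, with $s=\pm\delta$ and $\sigma^2\in[1/2,3/2]$. Then
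$$-\log\theta_{1,g'}=\sum_{\alpha,\alpha'}\ell\big\{u^2\sigma^2(a_\alpha+sh_\alpha)(a'_{\alpha'}-sh'_{\alpha'})\big\},$$
and $-\log\theta_{2,g'}$ is the same sum with $s$ replaced by $-s$. In each sum the arguments of $\ell$ are non-negative and total at most $u^2$. So (A.4) applies, and both products are at least $e^{-u^2}\ge1/2$.

Corresponding arguments in the two sums differ by $2su^2\sigma^2(h_\alpha a'_{\alpha'}-a_\alpha h'_{\alpha'})$. The terms in parentheses sum to $\pm\Delta$. Their absolute values sum to at most $2\beta_1(S)\beta_2(S)\le1/8$. The mean value theorem and (A.4) give
$$|\log\theta_{1,g'}-\log\theta_{2,g'}|\ge2\delta u^2\sigma^2\Big(\frac\Delta2-\frac{5\kappa}8\Big)\ge\frac{u^2\delta\Delta}4,$$
which proves (A.5).

Now let $u_k=2^{-k}$ and $m_k=\lfloor c_1u_k^2\delta^2T\rfloor$. Let $K$ be the first index with $u_K^2\le t_0$, so that $u_K^2\ge t_0/4$. We prove the theorem with $c=c_1\kappa/4$. If $m_K=0$, the claimed bound exceeds one. So assume that $m_K\ge1$.

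By (2.6) and the choice of $c_1$, all four estimates are within $u_k^2\delta\Delta/40$ of their targets at every $k\le K$, except on an event of probability at most
$$12\sum_{k\le K}e^{-m_k}\le12\sum_{k\ge0}e^{-4^km_K}\le13e^{-m_K}\le36\exp(-cT\delta^2/x_\mu^2).$$
Outside this event, (2.4) gives $D_g\le u_k^2\delta\Delta/20$ for every $k\le K$, which is below the threshold. At $k=K$, (A.5) gives $D_{g'}\ge3u_K^2\delta\Delta/40$, which is above it. The algorithm therefore stops at some $k\le K$ and chooses $\Pi_g$. $\square$

### A.4 Proof of Theorem 3.1(ii) and (iii)

Write $\mathrm{KL}$ for the Kullback–Leibler divergence. For every event $E$, $\mathrm{KL}(Q\|P)\ge Q(E)\log\{1/P(E)\}-\log2$. Hence
$$Q(E)\ge\tfrac12\quad\text{implies}\quad P(E)\ge\tfrac14e^{-2\mathrm{KL}(Q\|P)}. \tag{A.6}$$
Let $P_1,P_2$ be laws of the sample in the two groups, and let $Q$ be any law. One of the two decisions has $Q$-probability at least $1/2$. So every rule has an error probability of at least
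$$\tfrac14\exp\{-2\max_g\mathrm{KL}(Q\|P_g)\}. \tag{A.7}$$

Let $\Sigma(R)$ be the covariance matrix of the sample under the spectrum $R$. Then
$$x^\top\Sigma(R)x=\sum_{j,l}R_j(l/T)\Big(\sum_tx_t\psi_{j,t-l}\Big)^2,$$
which is monotone in $R$. Suppose that $e^{-s}R\le R'\le e^sR$ with $0\le s\le3$. The two covariance matrices then have the same range, and their relative eigenvalues lie in $[e^{-s},e^s]$. Hence
$$\mathrm{KL}\{N(0,\Sigma(R))\,\|\,N(0,\Sigma(R'))\}\le CTs^2. \tag{A.8}$$

*Proof of (ii).* For Gaussian innovations, use (A.7) with $Q=P_1$, and (A.8) with $s=3\delta$. In this case $x_\mu$ is a constant.

For the second claim, take $\mu=(1-x^{-2})\delta_0+x^{-2}N(0,x^2)$, where $x\ge1$ and $\delta_0$ is the point mass at zero. Then $x_\mu$ is a fixed multiple of $x$. The sample is a function, the same in both groups, of at most $CT$ independent products $W_j(l/T)\xi_{j,l}$. For each product, the divergence between the groups is at most $C\delta^2/x^2$. Now apply (A.7) with $Q=P_1$. $\square$

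The next lemma controls the effect of changing the innovation law at infinitely many scales.

**Lemma A.3.** *Let $S$ be non-degenerate, and let $R$ be a positive multiple of $S+\delta H$, with $\delta\le1/2$. Let $\zeta\sim N(0,s^2)$, $\chi$ and $\varsigma$ be independent symmetric variables with finite variances, where $s>0$. Let $P$ and $P'$ be the laws of (2.1) with $W_j^2=R_j$ and innovations distributed as $\zeta+\chi$ and $\zeta+\chi+\varsigma$, respectively. There is a constant $a>0$ such that, for every $J\ge1$,*
$$\mathrm{KL}(P\|P')\le C(JT+2^J)\,\mathrm{KL}(\chi\,\|\,\chi+\varsigma)+C\,\frac{E\varsigma^2}{s^2}\,(T2^{-aJ}+1).$$
*The same bound holds with both divergences reversed. The last term can be omitted if no scale above $J$ is active.*

*Proof.* The matrix $\Sigma(R)$ is invertible, because each $X_t$ contains an innovation that enters no earlier observation. Let $R_{>J}$ be the part of $R$ at scales above $J$.

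Split the sample into independent summands, as follows.

- The non-Gaussian terms at scales up to $J$ involve at most $C(JT+2^J)$ variables. They account for the first term of the bound.
- The contribution of $\chi$ at scales above $J$ has the same law under $P$ and $P'$.
- What remains is a $N(0,s^2\Sigma(R))$ vector. Under $P'$ it is shifted by an independent centred vector with covariance $E\varsigma^2\,\Sigma(R_{>J})$.

By convexity of the divergence, the last summand contributes, in either direction, at most
$$\frac{E\varsigma^2}{2s^2}\operatorname{tr}\{\Sigma(R)^{-1}\Sigma(R_{>J})\}\le\frac{3E\varsigma^2}{2s^2}\operatorname{tr}\{\Sigma(S)^{-1}\Sigma(S_{>J})\}.$$

To bound this trace, choose on each piece $Z$ a scale $j_Z$ with $S_{j_Z}(Z)>0$. Consider vectors $x$ that vanish within distance $L\max_Z2^{j_Z}$ of the ends of each piece. For these,
$$x^\top\Sigma(S)x\ge\sum_ZS_{j_Z}(Z)\,x_Z^\top\Gamma_Zx_Z .$$
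Here $x_Z$ is the restriction of $x$ to $Z$, and $\Gamma_Z$ is the circulant whose eigenvalues are the values of $|\hat\psi_{j_Z}|^2$ at the Fourier frequencies of that piece.

A non-zero trigonometric polynomial has finitely many zeros, each of finite order. So for some $a\in(0,1/2]$ and all $t>0$, the matrices $S_{j_Z}(Z)\Gamma_Z$ have at most $C(Tt^{2a}+1)$ eigenvalues below $t$. The vectors $x$ form a subspace of bounded codimension. By the minimax principle, the same bound holds for $\Sigma(S)$, with a larger $C$.

Evaluate the trace in an eigenbasis of $\Sigma(S)$. Each term is at most one, and $\operatorname{tr}\Sigma(S_{>J})\le T2^{-J}$. The trace is therefore at most $C(Tt^{2a}+1)+T2^{-J}/t$. Take $t=2^{-J/2}$. $\square$

*Proof of (iii).* Let $\mu_0$ be the law of $\zeta+\chi$, where $\zeta\sim N(0,1/2)$ and $\chi$ has density $e^{-2|x|}$. Put $v=2\varepsilon/(1-\varepsilon)$, so that $S^{(1)}=(1+v)S^{(2)}$. For large $h$, let $\varsigma$ take each of the values $\pm h$ with probability $v/(2h^2)$, and be zero otherwise.

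Apply Lemma A.3 with $R=S^{(2)}$. Then $P$ is the law of $\Pi_2$ with innovation law $\mu_0$. Also $P'$ is the law of $\Pi_1$ with innovations $(\zeta+\chi+\varsigma)/\sqrt{1+v}$, whose law lies in $\mathcal P$. The log-density of $\chi$ is 2-Lipschitz, so convexity gives $\mathrm{KL}(\chi+\varsigma\|\chi)\le2E|\varsigma|=2v/h$. Thus
$$\limsup_{T\to\infty}T^{-1}\mathrm{KL}(P'\|P)\le Cv\,(J/h+2^{-aJ}).$$

For large $T$, a consistent rule chooses $\Pi_1$ with $P'$-probability at least $1/2$. By (A.6),
$$\liminf_{T\to\infty}T^{-1}\log e_T(\mu_0)\ge-2Cv\,(J/h+2^{-aJ}).$$
Let $h\to\infty$, and then $J\to\infty$. $\square$

### A.5 Proof of Theorem 3.2

*Upper bound.* The signed gaps in the two cells are $G_\nu=2\{\varepsilon\beta_\nu(S)+\delta\beta_\nu(H)\}$. Since $|G_1\beta_2(H)-G_2\beta_1(H)|=2\varepsilon\Delta$, the larger absolute gap is at least $4\varepsilon\Delta$. For small $c_2$, Lemma A.2(b) therefore bounds the error of the level rule by $3e^{-m}\le9\exp(-c_2T\varepsilon^r)$.

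This proves the upper bound if $\varepsilon>1/2$ or $\delta^2\le\varepsilon^r$. Otherwise we use Theorem 3.1(i), noting that $x_\mu$ is bounded on $\mathcal P_q$.

*Lower bound.* If $q\ge4$, take Gaussian innovations. Apply (A.7) with $Q=P_1$, and (A.8) with $s=3(\delta+\varepsilon)$.

If $q<4$, put $v=2\varepsilon/(1+\varepsilon)$, $p=v^r\le1/2$ and $h=\sqrt{v/p}$. Let $\varsigma$ take each of the values $\pm h$ with probability $p/2$, and be zero otherwise. Then $E\varsigma^2=v$ and $E|\varsigma|^q=1$. Give $\Pi_1$ the innovations $\zeta+\varsigma$, where $\zeta\sim N(0,1-v)$, and give $\Pi_2$ standard Gaussian innovations. Both laws lie in $\mathcal P_q$, since $M\ge1+\sqrt q$.

Let $Q$ be the Gaussian law with spectrum $(1-v)S^{(1)}=(1-\varepsilon)(S+\delta H)$. By (A.8), $\mathrm{KL}(Q\|P_2)\le CT\delta^2$. Next apply Lemma A.3 with $R=S^{(1)}$ and $\chi=0$. Here $\mathrm{KL}(\chi\|\chi+\varsigma)=-\log(1-p)\le C\varepsilon^r$. With $J=\lceil(r/a)\log_2(1/\varepsilon)\rceil$, we obtain, for large $T$,
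$$\mathrm{KL}(Q\|P_1)\le CT\varepsilon^r\log(1/\varepsilon).$$
If finitely many scales are active, take $J$ to be the coarsest of them, which removes the logarithm. Now (A.7) completes the proof. $\square$

### A.6 Proof of Proposition 4.2

Let $U$ be the vector of the $n\le CT$ products $W_j(l/T)\xi_{j,l}$ that enter the sample and are not identically zero. Since $\delta,\varepsilon<1$, their index set is the same in both groups. So $X^\top QX=U^\top GU$ for a single symmetric matrix $G$. If $G=0$, the rule is constant. Otherwise, rescale $G$ and $t$ so that $\max|G_{\alpha\alpha'}|=1$.

In each group, $\|U\|_1\le2n$ with probability at least $1/2$. If $|t|>4n^2$, the decision is constant on this event, and so $e_T(\mu)\ge1/2$.

Suppose that $|t|\le4n^2$. By polarisation, there is a vector $x$ with at most two non-zero entries, each equal to $\pm1$, such that $|x^\top Gx|\ge1$. Consider the event that $U$ is within 1 of $20nx$ in those coordinates, and has $\ell_1$ norm at most $2n$ in the others. In each group, this event has probability at least $c'T^{-2\gamma}$. On it, $\|U-20nx\|_1\le4n$, and hence
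$$|U^\top GU-400n^2x^\top Gx|\le336n^2 .$$
So $U^\top GU-t$ has the sign of $x^\top Gx$ there. The rule makes the same decision on this event in both groups, and that decision is wrong in one of them. $\square$
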